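# Exact Step Size Limits of RLC Circuits based Distributed Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the constant step sizes and edge weights for which the RLC method of Yu and Açıkmeşe converges for every 1-strongly convex mirror map. On every connected undirected graph, they are described by two matrix inequalities. If both hold, averaged iterates converge at rate $\mathcal O(1/K)$ for convex composite objectives with a globally smooth part. If either fails, some mirror map causes exponential divergence on a quadratic objective. We also construct such divergence when a) the inductors form a non-symmetric balanced Laplacian, whatever the damping, and b) an explicit linear time-invariant circuit with arbitrary memory has inductor gain above 2 along a real eigenvector common to its coefficients. Quadratic problems tolerate gains up to 4.

**Index Terms**—Distributed optimization, mirror descent, lower bounds

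## I. Introduction

In distributed mirror descent, the nodes of a graph minimize the sum of their convex objectives by combining local mirror steps with messages from their neighbors. Yu and Açıkmeşe [1] derived such a method from a circuit. The mirror map acts as a nonlinear capacitor at each node, and the edges carry resistors and inductors with weights $r$ and $l$. For $\beta$-smooth objectives and small step size $\alpha$, they proved an $\mathcal O(1/K)$ rate with one gradient and one exchange per iteration. They left directed graphs open.

The range of valid parameters has been studied mostly in the Euclidean case; see Tab. I. When $r=\theta\alpha l$, the method is a primal-dual iteration of the type in [2], with extrapolation parameter $\theta$. Its step size product, or *inductor gain*, is $b=\alpha^2\lambda_{\max}(L_l)$, where $L_l$ is the inductor Laplacian. Larger Euclidean ranges were obtained in [3]–[5]. In particular, [4] covers $\theta>1/2$ when $\beta=0$, and the computer-assisted analysis in [6] reaches some $\theta<1/2$. On balanced directed graphs, related Euclidean flows can be stabilized by choosing the gains suitably [7], [8].

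**Table I.** Parameter ranges for proportional weights.

| Reference | Mirror map | Range | Shown to be necessary |
|---|---|---|---|
| [2] | general | $\theta=1,\ \alpha\beta+b\le1$ | no |
| [1] | general | $\theta\ge1,\ \alpha\beta+\theta b\le1$ | no |
| [4] | Euclidean | $\beta=0,\ \theta>\frac12,\ (1+2\theta)b<4$ | last inequality |
| This work | general | $\theta\ge\frac12,\ 2\alpha\beta+(1+2\theta)b\le4$ | both inequalities |

These results leave the following question open:

*Which circuits work for every mirror map, and can a more elaborate circuit carry a larger inductor gain?*

Our contributions are as follows.

1. We find the exact range of the method in [1] on every connected undirected graph, for arbitrary positive edge weights (Theorems 1 and 2).
2. We show that on balanced, strongly connected directed graphs, the inductor Laplacian must be symmetric (Theorem 3).
3. We bound the transfer function of any explicit linear time-invariant circuit whose coefficients share a real eigenvector (Theorem 4). The bound gives $b\le2$, and RLC circuits attain it as $\alpha\beta\to0$.
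4. For two-node consensus, we show that the extremal RLC circuit is optimal to within one iteration among linear circuits with preset time-varying coefficients (Theorem 5).

Theorem 1 refines the energy argument of [1]; our main results are the converses. Counterexamples built on roots of unity appear in [9], [10], and spirals are used in [11] to limit the rates of finite-memory methods. The separation argument in Theorem 4 is the duality between Zames–Falb multipliers [12] and destabilizing nonlinearities [13], [14]. To this we add a sharp bound on a weighted average of the phase of all such multipliers (Lemma 2), and constructions in which all nodes share one mirror map.

After the preliminaries in §II, we describe the circuits in §III and find the exact range in §IV. We treat more general circuits in §V, give an example in §VI, and conclude in §VII.

## II. Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, $\mathbf 1$ the all-ones vector, $v^*$ the conjugate transpose of $v$, and $\operatorname{diag}(A)$ the vector of diagonal entries of $A$. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that $\langle p,x\rangle=\operatorname{Re}\sum_sp_s\bar x_s$. Graph matrices act on stacked vectors through the Kronecker product with the identity.

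### A. Graph theory

Graphs have $N\ge2$ nodes. For a connected undirected graph with positive edge weights $l$, let $E_l$ be the incidence matrix with columns scaled by $\sqrt l$, and let $L_l=E_lE_l^\top$. Define $L_r$ likewise.

A *balanced Laplacian* is an irreducible matrix $S$ with nonpositive off-diagonal entries and $S\mathbf 1=S^\top\mathbf 1=0$. Both $S$ and $S^\top$ have kernel spanned by $\mathbf 1$ and range $\mathbf 1^\perp$. For $i\ne j$ we have $0\le-S_{ij}\le\min\{S_{ii},S_{jj}\}$. Since $\cos\phi+\cos2\phi\ge-9/8$,
$$S_{ij}(\cos\phi+\cos2\phi)\le\tfrac98\sqrt{S_{ii}S_{jj}}.\tag{1}$$

### B. Convex analysis

Write $B_\psi(x',x)=\psi(x')-\psi(x)-\langle\nabla\psi(x),x'-x\rangle$. If $F$ is convex and $\beta$-smooth on the whole space, then [17, Thm. 2.1.5]
$$\tfrac1{2\beta}\|\nabla F(x')-\nabla F(x)\|^2\le B_F(x',x)\le\tfrac\beta2\|x'-x\|^2.\tag{2}$$

**Lemma 1.** *Suppose finitely many pairs $(x_a,p_a)$ satisfy $\langle p_a,x_a\rangle>0$ and*
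$$\langle p_a,x_{a'}\rangle<\sqrt{\langle p_a,x_a\rangle\langle p_{a'},x_{a'}\rangle}\qquad(a\ne a').$$
*Then there is a convex function $\chi$ with Lipschitz gradient such that $\nabla\chi(tx_a)=tp_a$ for all $a$ and all $t\ge0$.*

*Proof.* For small $\varepsilon>0$, the inequalities still hold with $y_a=x_a-\varepsilon p_a$ in place of $x_a$. Put
$$q(y)=\max\Big\{0,\ \max_a\frac{\langle p_a,y\rangle}{\sqrt{\langle p_a,y_a\rangle}}\Big\}.$$
Then $q(y_a)^2=\langle p_a,y_a\rangle$, and
$$\tfrac12q(y)^2\ge q(y)q(y_a)-\tfrac12q(y_a)^2\ge\tfrac12q(y_a)^2+\langle p_a,y-y_a\rangle .$$
So $p_a$ is a subgradient of $\frac12q^2$ at $y_a$. The Moreau envelope $\chi(x)=\min_y\{\frac12q(y)^2+\frac1{2\varepsilon}\|x-y\|^2\}$ is convex, has Lipschitz gradient, and is positively homogeneous of degree two. At $x=x_a$ the minimizer is $y_a$, so $\nabla\chi(x_a)=p_a$. ∎

### C. Fourier analysis

For $0<t<1$ and a bounded function $\phi$ on the unit circle, define
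$$\Lambda_t[\phi]=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(e^{\mathrm i\omega})\frac{2t\sin\omega}{1-2t\cos\omega+t^2}\,d\omega .$$
The kernel equals $2\sum_{m\ge1}t^m\sin m\omega$. Hence, for real summable $(c_m)_{m\in\mathbb Z}$,
$$\Lambda_t\Big[\operatorname{Im}\sum_mc_m\zeta^m\Big]=\sum_{m\ge1}(c_m-c_{-m})t^m.\tag{3}$$
Integrating the absolute value of the kernel gives
$$|\phi|\le\frac\pi2\ \text{ a.e.}\quad\Longrightarrow\quad\Lambda_t[\phi]\le\ln\frac{1+t}{1-t}.\tag{4}$$

**Lemma 2.** *Let $M(\zeta)=\sum_{m\in\mathbb Z}M_m\zeta^m$ have real coefficients with $M_0=1$ and $\sum_{m\ne0}|M_m|\le1$. Then $M$ has finitely many zeros on the circle, and its principal argument satisfies $\Lambda_t[\operatorname{Arg}M]\ge\ln(1-t)$.*

*Proof.* At a zero we must have $M_m\zeta^m=-|M_m|$ for all $m\neq0$, with some such $M_m$ nonzero. This proves the first claim.

Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients, which is a submultiplicative norm. Replacing $M$ by $1-s(1-M)$ and letting $s\uparrow1$, we may assume $\|1-M\|_1<1$, by dominated convergence. Then $\ln M=\sum c_m\zeta^m$ has real summable coefficients. We obtain the Wiener–Hopf factorization
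$$M(\zeta)=d\,A(\zeta)B(1/\zeta),\qquad d=e^{c_0},\quad A=\exp\sum_{m\ge1}c_m\zeta^m,\quad B=\exp\sum_{m\ge1}c_{-m}\zeta^m.$$
By (3), it suffices to prove $A(t)\ge(1-t)B(t)$.

For $m\geq0$, let $A^{[m]}$ be the truncation of $A$ to degree $m$, and put $U=(A-A^{[m]})/A$. The series $U$ contains only degrees above $m$, while
$$M'=d\,A^{[m]}(\zeta)B(1/\zeta)=M(1-U)$$
contains only degrees at most $m$. Since $(1-M')-U=(1-M)(1-U)$,
$$\|1-M'\|_1+\|U\|_1\le\|1-M\|_1(1+\|U\|_1).$$
Thus $\|1-M'\|_1<1$.

For $m=0$ this reads $|1-d|+d\|B-1\|_1<1$, so $\|B-1\|_1<1$. By symmetry, $\|A-1\|_1<1$. Repeating the truncation argument on the factor $B$ of $M'$ shows that
$$M''=d\,A^{[m]}(\zeta)B^{[m]}(1/\zeta)$$
also satisfies $\|1-M''\|_1<1$.

For $m\ge1$, the coefficient of $\zeta^{-m}$ in $M''$ is $dB_m$. If $B_m>0$, then
$$2dB_m\le1+dB_m-\big(\|1-M''\|_1-dB_m\big)\le M''(1)\le2d\,A^{[m]}(1),$$
where we used $A^{[m]}(1)>0$ and $B^{[m]}(1)<2$. So $B_m\le A^{[m]}(1)$. This also holds when $B_m\le0$ or $m=0$. Therefore
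$$B(t)\le\sum_{m\ge0}A^{[m]}(1)t^m=\frac{A(t)}{1-t}.\qquad∎$$

## III. Method

The problem is to minimize $f(x)+g(x)=\sum_i(f_i(x_i)+g_i(x_i))$ over $X=X_0^N$, subject to $x_1=\dots=x_N$. With $\psi(x)=\sum_i\psi_0(x_i)$, the composite method of [1] is
$$\begin{aligned}
w^k&=L_rx^k+E_lu^k+\nabla f(x^k),\\
x^{k+1}&=\operatorname*{argmin}_{x\in X}\ \alpha\langle w^k,x\rangle+\alpha g(x)+B_\psi(x,x^k),\\
u^{k+1}&=u^k+\alpha E_l^\top x^{k+1}.
\end{aligned}\tag{RLC}$$
Throughout, $R=\alpha L_r$ and $S=\alpha^2L_l$.

Our counterexamples have $X_0=\mathbb R^n$ and $g=0$. In this setting, we also consider the general explicit linear time-invariant circuit
$$\nabla\psi(x^{k+1})=\nabla\psi(x^k)-\alpha\nabla f(x^k)-\alpha\sum_{m\ge0}Y_mx^{k-m}.\tag{LTI}$$
Here the $Y_m$ are real $N\times N$ matrices, and $Y(\zeta)=\sum Y_m\zeta^m$ converges for $|\zeta|<1$. The history $(x^k)_{k\le1}$ is the initial state. The choice $Y(\zeta)=L_r+\alpha L_l/(1-\zeta)$ gives (RLC), with $u^k=\alpha E_l^\top\sum_{m\ge0}x^{k-m}$.

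Let $f_i=\frac\mu2\|\cdot\|^2$, and define
$$T_\mu(\zeta)=I+\frac{\alpha\zeta}{1-\zeta}\big(\mu I+Y(\zeta)\big),\qquad T=T_0.$$
Substitution shows that (LTI) holds if each complex coordinate of the trajectory, collected over the nodes, has the form
$$x^k=\zeta^{-k}v,\qquad\nabla\psi(x^k)-x^k=-\zeta^{-k}T_\mu(\zeta)v,\tag{5}$$
with $v\in\mathbb C^N$ and $0<|\zeta|<1$. Different coordinates may have different $\zeta$ and $v$.

Given $\beta>0$, we say that a circuit **blows up** if it has a nonzero trajectory of the form (5) for some $\mu\in(0,\beta]$ and some 1-strongly convex $\psi_0$ with Lipschitz gradient.

Along such a trajectory, the objective grows exponentially. Summing the geometric series shows that it also does so at the uniform and trapezoidal averages of the iterates. Shifting time makes the initial state arbitrarily close to the optimum $0$.

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_d$ be $P$-th roots of unity, $v_s\in\mathbb C^N$, and $0<\rho\le1$. If $\rho=1$, assume that each $\zeta_s\ne1$ and that $Y$ extends continuously to it. Put*
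$$\Gamma(m)=-\sum_s\operatorname{Re}\big[\zeta_s^m\,T(\rho\zeta_s)v_sv_s^*\big].$$
*Suppose that $\Gamma_{ii}(0)>0$ for all $i$, and that*
$$\Gamma_{ij}(m)<\sqrt{\Gamma_{ii}(0)\Gamma_{jj}(0)}\quad\text{unless } i=j \text{ and } P\mid m.\tag{6}$$
*Then the circuit blows up, with $n=2d$.*

*Proof.* For each node $i$ and each $k$ modulo $P$, define vectors in $\mathbb C^d$ by
$$x_{i,k}=\big(\zeta_s^{-k}(v_s)_i\big)_s,\qquad p_{i,k}=\big(-\zeta_s^{-k}(T_\mu(\rho'\zeta_s)v_s)_i\big)_s.$$
At $(\rho',\mu)=(\rho,0)$, we have $\langle p_{i,k},x_{j,k'}\rangle=\Gamma_{ij}(k'-k)$. So the finitely many strict inequalities of Lemma 1 hold there, and they persist for some $\rho'<1$ and small $\mu>0$. Take $\psi_0=\frac12\|\cdot\|^2+\chi$. Then $x_i^k=(\rho')^{-k}x_{i,k}$ satisfies (5). ∎

When $\rho=1$, we use the notation
$$C(\omega)=-|1-e^{\mathrm i\omega}|^2\,T(e^{\mathrm i\omega}).$$
For Hermitian $Z\succeq0$, the matrix $|1-e^{\mathrm i\omega}|^2Z$ is a sum of $N$ terms $vv^*$. Thus *a frequency $\omega$ with weight $Z$* uses $N$ complex coordinates and contributes $\operatorname{Re}[e^{\mathrm im\omega}C(\omega)Z]$ to $\Gamma(m)$. For (RLC),
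$$C(\omega)=S-\mathrm i\sin\omega\,R-(1-\cos\omega)(2I-R).\tag{7}$$

## IV. Convergence

**Assumption 1.**

1. The graph is undirected and connected, and $r,l$ are positive.
2. $X_0\subseteq\mathbb R^n$ is closed and convex. The function $\psi_0$ is continuously differentiable and 1-strongly convex on $X_0$.
3. Each $f_i$ is convex and $\beta$-smooth on $\mathbb R^n$, with $\beta>0$. Each $g_i:X_0\to\mathbb R$ is closed and convex.
4. There are $x^\star\in X$ and $u^\star$ with $E_l^\top x^\star=0$ and $-E_lu^\star-\nabla f(x^\star)\in\partial g(x^\star)+N_X(x^\star)$, where $N_X$ is the normal cone.

This is the setting of [1], except that convexity and smoothness of $f_i$ are required on all of $\mathbb R^n$. We use the running duality gap and the energy of [1]:
$$\begin{aligned}\operatorname{gap}(x)&=(f+g)(x)-(f+g)(x^\star)+\langle E_lu^\star,x\rangle,\\ V(x,u)&=B_\psi(x^\star,x)+\tfrac12\|u-u^\star\|^2.\end{aligned}$$
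Split the gap as $F+G$, where
$$F(x)=B_f(x,x^\star),\qquad G(x)=g(x)-g(x^\star)+\langle\nabla f(x^\star)+E_lu^\star,x-x^\star\rangle .$$
Both parts are convex and nonnegative on $X$. The two conditions of interest are
$$S\preceq2R,\tag{C1}$$
$$2R+S\preceq(4-2\alpha\beta)I.\tag{C2}$$

**Lemma 4.** *Suppose Assumption 1, (C1) and (C2) hold. Let $W^k=V(x^k,u^k)-\frac14\langle Sx^k,x^k\rangle$ and $y^k=\frac12(x^k+x^{k+1})$. Along (RLC),*
$$W^k\ge\tfrac{\alpha\beta}4\|x^k-x^\star\|^2+\tfrac12\|u^k-u^\star\|^2,\qquad W^{k+1}-W^k\le-\alpha F(y^k)-\alpha G(x^{k+1}).$$

*Proof.* The conditions give $S\preceq(2-\alpha\beta)I$. Together with $Sx^\star=0$ and strong convexity, this proves the first inequality.

Write $x=x^k$, $x^+=x^{k+1}$, $y=y^k$ and $\Delta=x^+-x$. Optimality of $x^+$ and the three-point identity give
$$B_\psi(x^\star,x^+)-B_\psi(x^\star,x)\le-\tfrac12\|\Delta\|^2-\alpha\langle w^k,x^+-x^\star\rangle-\alpha\big(g(x^+)-g(x^\star)\big).$$
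The $u$-update changes $\frac12\|u-u^\star\|^2$ by $\alpha\langle E_l(u^k-u^\star),x^+\rangle+\frac12\langle Sx^+,x^+\rangle$. Hence
$$\begin{aligned}W^{k+1}-W^k\le{}&-\tfrac12\|\Delta\|^2-\langle Rx,x^+\rangle+\tfrac14\langle Sx,x\rangle+\tfrac14\langle Sx^+,x^+\rangle\\&-\alpha\langle\nabla F(x),x^+-x^\star\rangle-\alpha G(x^+).\end{aligned}$$
By (2) and Young's inequality,
$$\begin{aligned}
\langle\nabla F(x),x-x^\star\rangle&\ge F(x)+\tfrac1{2\beta}\|\nabla F(x)\|^2,\\
\tfrac12\langle\nabla F(x),\Delta\rangle&\ge F(y)-F(x)-\tfrac\beta8\|\Delta\|^2,\\
\tfrac12\langle\nabla F(x),\Delta\rangle&\ge-\tfrac1{2\beta}\|\nabla F(x)\|^2-\tfrac\beta8\|\Delta\|^2.
\end{aligned}$$
Their sum is $\langle\nabla F(x),x^+-x^\star\rangle\ge F(y)-\frac\beta4\|\Delta\|^2$. Substituting $x=y-\Delta/2$ and $x^+=y+\Delta/2$ yields
$$\begin{aligned}W^{k+1}-W^k\le{}&-\tfrac12\langle(2R-S)y,y\rangle-\tfrac18\big\langle((4-2\alpha\beta)I-2R-S)\Delta,\Delta\big\rangle\\&-\alpha F(y)-\alpha G(x^+).\end{aligned}$$
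Both quadratic terms are nonpositive. ∎

**Theorem 1 (Sufficiency).** *Under Assumption 1, (C1) and (C2), the iterates of (RLC) are bounded, and $\hat x^K=\frac1K\sum_{k=1}^Ky^k$ satisfies*
$$\operatorname{gap}(\hat x^K)\le\frac{V(x^1,u^1)}{\alpha K}+\frac{\operatorname{gap}(x^1)}{2K}.$$

*Proof.* Boundedness follows from Lemma 4. By convexity and $G\ge0$,
$$K\operatorname{gap}(\hat x^K)\le\tfrac12G(x^1)+\sum_{k=1}^K\big(F(y^k)+G(x^{k+1})\big).$$
By Lemma 4, the sum is at most $W^1/\alpha\le V(x^1,u^1)/\alpha$. ∎

Neither condition can be relaxed on any graph.

**Theorem 2 (Necessity).** *Fix a connected undirected graph, positive weights $r,l$, and $\alpha,\beta>0$. If (C1) or (C2) fails, then (RLC) blows up in some dimension $n\le6N$.*

*Proof.* Suppose (C2) fails. For $\zeta\in[-1,0]$, the matrix $T_\beta(\zeta)$ is real and symmetric. It equals $I$ at $0$, while $T_\beta(-1)=I-\frac12(\alpha\beta I+R)-\frac14S$ has a negative eigenvalue. So $T_\beta(\zeta)v=0$ for some $\zeta\in(-1,0)$ and $v\ne0$. This gives (5) with $\psi_0=\frac12\|\cdot\|^2$.

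Now suppose (C1) fails. We combine a fast oscillation, which gains energy, with a slow one, which separates the nodes so that one mirror map fits them all.

*Part 1): Equalizing the nodes.* Choose a real $v$ with $v^\top(S-2R)v>0$. For small $\varepsilon>0$, a positive multiple $Z'\succ0$ of $vv^\top+\varepsilon I$ satisfies
$$\operatorname{tr}(SZ')=N,\qquad\operatorname{tr}(RZ')=\vartheta N,\qquad0\le\vartheta<\tfrac12 .$$
Solve $Se=\mathbf 1-\operatorname{diag}(SZ')$, which is possible because the right side sums to zero. Put
$$Z_0=Z'+e\mathbf 1^\top+\mathbf 1e^\top+\kappa\mathbf 1\mathbf 1^\top.$$
For large $\kappa$ we have $Z_0\succeq Z'-ee^\top/\kappa\succ0$. Also $\operatorname{diag}(SZ_0)=\mathbf 1$ and $\operatorname{tr}(RZ_0)=\vartheta N$.

Next solve $Se'=\operatorname{diag}(RZ_0)-\vartheta\mathbf 1$. The antisymmetric matrix $H=e'\mathbf 1^\top-\mathbf 1e'^\top$ satisfies $\operatorname{diag}(SH-RZ_0)=-\vartheta\mathbf 1$.

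*Part 2): The fast oscillation.* Put $c=1+2\max_iR_{ii}/S_{ii}$. For a large integer $p\ge3c$, take the frequency $\omega=2\pi/p$ with weight $Z=Z_0+\mathrm i\sin\omega\,H\succ0$. By (7),
$$(C(\omega)Z)_{ii}=1-\mathrm i\vartheta\omega+\mathcal O(\omega^2).$$
Fix $p$ so large that all these numbers have arguments in $(-\omega/2,\omega/2)$. Rotation by $m\omega$ then strictly decreases their real parts unless $p\mid m$. So this frequency contributes zero to $\Gamma_{ii}(0)-\Gamma_{ii}(m)$ if $p\mid m$, and at least some fixed $\delta>0$ otherwise.

*Part 3): The slow oscillation.* Let $P$ be a large multiple of $p$, and let $\nu=2\pi/P$. Add the frequencies $\nu$ and $2\nu$, each with weight $I/\nu$. Uniformly in $m$,
$$\nu\Gamma(m)=S(\cos m\nu+\cos2m\nu)+\mathcal O(\nu).$$
For small $\nu$, this gives $\Gamma_{ii}(0)>0$. By (1), it also gives (6) for $i\ne j$.

For $i=j$, write $C_{ii}(q\nu)=\varrho_qe^{-\mathrm i\phi_q}$ for $q=1,2$. By (7), $\varrho_q\to S_{ii}$ and $|\phi_q|\le c\nu$ for small $\nu$. The slow frequencies contribute to $\Gamma_{ii}(0)-\Gamma_{ii}(m)$ the amount
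$$\frac1\nu\sum_{q=1}^2\varrho_q\big[\cos\phi_q-\cos(mq\nu-\phi_q)\big]\ge\frac1\nu\Big[\varrho_1\big(1-\cos(m\nu-\phi_1)\big)-\tfrac12(\varrho_1+\varrho_2)c^2\nu^2\Big].$$
If $p\nmid m$, this is at least $-\mathcal O(\nu)$, which $\delta$ outweighs.

If $p\mid m$ but $P\nmid m$, then $m\nu-\phi_1$ is at distance at least $(p-c)\nu\ge2c\nu$ from $2\pi\mathbb Z$. The last bracket is then at least $(1+o(1))S_{ii}c^2\nu^2>0$.

Thus (6) holds, and Lemma 3 applies with $\rho=1$ and $d=3N$. ∎

**Remark 1.** Quadratic problems do not detect (C1). Suppose $\psi_0$ and the $f_i$ are quadratic, $X_0=\mathbb R^n$ and $g=0$. Pairing the recursion for a mode $\xi^kv$ with the unit vector $v$ gives
$$c_0(\xi-1)^2+c_1(\xi-1)+c_2\xi=0,\qquad c_0\ge1,\quad c_1,c_2\ge0.$$
Condition (C2) gives $2c_1+c_2\le4$, which forces $|\xi|\le1$. So such problems tolerate gains $b$ arbitrarily close to 4 when $R$ and $\alpha\beta$ are small. In contrast, (C1) and (C2) together allow at most $b=2-\alpha\beta$.

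## V. More General Circuits

### A. Directed graphs

In terms of $q^k=E_lu^k$, the last line of (RLC) is $q^{k+1}=q^k+\alpha L_lx^{k+1}$. This form makes sense on a directed graph, as in [8]. Taking $L_l$ balanced preserves $\sum_iq_i^k=0$, which makes the fixed points optimal.

**Theorem 3 (Directed inductors).** *Let $L_l$ be a non-symmetric balanced Laplacian. Let $Y(\zeta)=Q(\zeta)+\alpha L_l/(1-\zeta)$, where $Q$ is any real matrix polynomial, for example a constant $L_r$. Then (LTI) blows up for all $\alpha,\beta>0$, with $n=4N$.*

*Proof.* We claim that $H\mapsto\operatorname{diag}(SH)$ maps the real antisymmetric matrices onto $\mathbb R^N$. Otherwise, some diagonal $D\ne0$ has $\operatorname{tr}(DSH)=0$ for all such $H$, so $DS$ is symmetric. Then $S^\top D\mathbf 1=DS\mathbf 1=0$. Hence $D$ is a multiple of $I$ and $S$ is symmetric, a contradiction.

Since $C(\omega)=S+\mathcal O(\omega)$, for small $\omega$ there is an antisymmetric $H(\omega)=\mathcal O(\omega)$ with
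$$\operatorname{diag}\big(\operatorname{Im}C(\omega)+\operatorname{Re}C(\omega)\,H(\omega)\big)=0.$$
The matrix $Z(\omega)=I+\mathrm iH(\omega)$ is positive definite. The product $J(\omega)=C(\omega)Z(\omega)=S+\mathcal O(\omega)$ has a real positive diagonal.

Take the frequencies $\nu=2\pi/P$ and $2\nu$ with these weights, where $P$ is large. Then
$$\Gamma_{ii}(m)=J_{ii}(\nu)\cos m\nu+J_{ii}(2\nu)\cos2m\nu,$$
which gives $\Gamma_{ii}(0)>0$ and (6) for $i=j$. For $i\ne j$, use $\Gamma(m)=S(\cos m\nu+\cos2m\nu)+\mathcal O(\nu)$ and (1). Lemma 3 finishes the proof. ∎

Combined with Theorem 1, this answers the directed question of [1] for this iteration. With a balanced inductor Laplacian, parameters valid for all mirror maps exist exactly when the two-way links alone connect the graph. Methods that exchange additional variables are not covered.

### B. Circuits with memory

Suppose $Y_mv=h_mv$ for all $m$ and some real $v\ne0$, and write $h(\zeta)=\sum h_m\zeta^m$. This holds when all edges of an undirected graph carry the same circuit up to a weight. It also holds when each $Y_m$ is a polynomial in one symmetric Laplacian, so several exchanges per iteration are allowed. The inductor gain along $v$ is $\limsup_{t\uparrow1}\alpha(1-t)h(t)$.

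**Theorem 4 (Arbitrary memory).** *In this setting, fix $\alpha,\beta>0$. If (LTI) does not blow up, then*
$$\alpha h(t)\le1+\frac2{1-t}\qquad\text{for all }0<t<1.\tag{8}$$
*In particular, its inductor gain along $v$ is at most 2.*

*Proof.* Put $\tau(\zeta)=1+\alpha\zeta h(\zeta)/(1-\zeta)$. Inequality (8) is equivalent to $\tau(t)\le(1+t)/(1-t)^2$. Suppose it fails at $t$, and choose $0<\rho<1$ with
$$\tau(\rho t)>\frac{1+t}{(1-t)^2}.\tag{9}$$

*Part 1): Quadratic mirror maps.* Suppose $\tau$ takes a value $-\kappa\le0$ in the open unit disk. By Hurwitz's theorem, so does $\tau(\zeta)+\alpha\mu\zeta/(1-\zeta)$ for small $\mu>0$, necessarily at some $\zeta\ne0$. This gives (5) with $\psi_0=\frac{1+\kappa}2\|\cdot\|^2$.

We may therefore assume that $\tau$ avoids $(-\infty,0]$. Its principal logarithm is analytic in the disk, has real coefficients, and vanishes at $0$. Write $\tau_\rho(\zeta)=\tau(\rho\zeta)$. By (3), $\Lambda_t[\operatorname{Arg}\tau_\rho]=\ln\tau(\rho t)$.

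*Part 2): Separation.* For a nonnegative trigonometric polynomial $q$, define
$$\gamma_q(m)=-\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\big[e^{\mathrm im\omega}\tau_\rho(e^{\mathrm i\omega})\big]q(\omega)\,d\omega .$$
These sequences are summable and form a convex cone in $c_0(\mathbb Z)$. We claim that one of them lies in the open convex cone
$$\mathcal U=\Big\{\gamma\in c_0(\mathbb Z):\ \gamma(0)>\sup_{m\ne0}|\gamma(m)|\Big\}.$$

If not, the Hahn–Banach theorem gives a nonzero real summable sequence $(M_m)$ such that $\sum M_m\gamma(m)$ is nonnegative on $\mathcal U$ and nonpositive at every $\gamma_q$. The first property gives $M_0\ge\sum_{m\ne0}|M_m|$, so we may normalize $M_0=1$. The second, applied to translated Fejér kernels, gives $\operatorname{Re}(M\tau_\rho)\ge0$ on the circle.

Away from the finitely many zeros of $M$, we have $|\operatorname{Arg}M|\le\pi/2$ and $|\operatorname{Arg}\tau_\rho|<\pi$. The sum of these arguments lies in $(-3\pi/2,3\pi/2)$ and has nonnegative cosine. It therefore lies in $[-\pi/2,\pi/2]$. By Lemma 2 and (4),
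$$\ln\tau(\rho t)+\ln(1-t)\le\Lambda_t[\operatorname{Arg}\tau_\rho+\operatorname{Arg}M]\le\ln\frac{1+t}{1-t}.$$
This contradicts (9) and proves the claim.

*Part 3): A finite-dimensional example.* Fix $\gamma_q\in\mathcal U$. Replacing its integral by the average over the $P$-th roots of unity $\zeta_s=e^{2\pi\mathrm is/P}$ produces
$$\gamma^P(m)=\sum_{j\in\mathbb Z}\gamma_q(m+jP).$$
For $|m|\le P/2$, this differs from $\gamma_q(m)$ by at most $\sum_{|j|\ge P/2}|\gamma_q(j)|$. So for large $P$ we have $|\gamma^P(m)|<\gamma^P(0)$ whenever $P\nmid m$.

Apply Lemma 3 to the auxiliary two-node circuit with coefficients $h_mI_2$, taking $v_s=\sqrt{q(2\pi s/P)/P}\,(1,-1)^\top$. Its hypotheses hold because $\Gamma_{11}=\Gamma_{22}=\gamma^P$ and $\Gamma_{12}=\Gamma_{21}=-\gamma^P$.

The construction gives a trajectory $(y^k,-y^k)$ and vectors $z^k$ with $\nabla\psi_0(\pm sy^k)=\pm sz^k$ for every $s\ge0$. Hence $x_i^k=v_iy^k$ satisfies (5) for the original circuit. ∎

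**Remark 2.** Let $L$ be the Laplacian of a connected undirected graph, with $\lambda_{\max}(L)=1$. For $\alpha\beta<2$, the choice $R=(1-\frac{\alpha\beta}2)L$ and $S=2R$ satisfies (C1) and (C2). Along the top eigenvector,
$$\alpha h(t)=\Big(1-\frac{\alpha\beta}2\Big)\Big(1+\frac2{1-t}\Big).$$
So as $\alpha\beta\to0$, one resistor and one inductor per edge attain (8) at every $t$ simultaneously. In the dual variable $\nabla\psi(x)$, this extremal recursion has the limiting coefficients of the optimized gradient method [16].

### C. Time-varying circuits

The value 2 also determines the best constant in the consensus rate. Take two nodes, $f=g=0$ and $X_0=\mathbb R^n$. Let $\Pi=I-\frac12\mathbf 1\mathbf 1^\top$ and $D^2=\inf_{\Pi x^\star=0}B_\psi(x^\star,x^1)$. Mirror maps are as in Assumption 1. The lower bound below adapts the construction of Drori [15].

**Theorem 5 (Two-node consensus).**

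1. *For every mirror map, (RLC) with $R=\Pi$, $S=2\Pi$ and $u^1=0$ gives $\|\Pi\bar x\|\le D/K$, where $\bar x=\frac1K\sum_{k=2}^{K+1}x^k$.*
2. *Fix any real numbers $c_{kj}$ for $1\le j\le k\le K$, and real weights $\lambda_1,\dots,\lambda_{K+1}$ summing to one. For some mirror map on $\mathbb R^{K+1}$ and some $x^1$, the method*
$$\nabla\psi(x^{k+1})=\nabla\psi(x^k)-\sum_{j\le k}c_{kj}\Pi x^j,\qquad\bar x=\sum_j\lambda_jx^j,$$
*has $\|\Pi\bar x\|>D/(K+1)$.*

*Proof.* When $f=0$, the proof of Lemma 4 holds with $\beta=0$, $u^\star=0$ and any consensus point $x^\star$. Hence $K^2\|\Pi\bar x\|^2=\frac12\|u^{K+1}\|^2\le B_\psi(x^\star,x^1)$. This proves the first claim.

For the second, put $n=K+1$, $\kappa=\sum|c_{kj}|$, and
$$\varphi(z)=\max_{\|y\|_1\le1}\big\{\langle z,y\rangle-\kappa\|y\|_1-\tfrac12\|y\|^2\big\}.$$
This function is even, convex and 1-smooth, with minimum $\varphi(0)=0$. Starting from $z^1=\kappa\mathbf 1+(n,n-1,\dots,1)$, run
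$$y^k=\nabla\varphi(z^k),\qquad z^{k+1}=z^k-\sum_{j\le k}c_{kj}y^j.$$
Since $\|y^j\|_\infty\le1$, every $z^k$ is positive. Thus $y^k$ is the projection of $z^k-\kappa\mathbf 1$ onto $\{y\ge0:\mathbf 1^\top y\le1\}$. It equals $(z^k-\kappa\mathbf 1-s\mathbf 1)_+$ for some $s\ge0$, and its entries sum to one if $s>0$.

Suppose each $y^j$ with $j<k$ is supported on the first $j$ coordinates. Then coordinates $k,\dots,n$ of $z^k$ are unchanged. The bound $y^k_k\le1$ forces $s\ge n-k$, so $y^k$ is supported on the first $k$ coordinates. If $s=0$, then $k=n$ and $y^k_k=1$. In all cases $\mathbf 1^\top y^k=1$. Consequently,
$$\Big\|\sum_j\lambda_jy^j\Big\|^2\ge\frac1n>\frac{n-\frac12}{n^2}=\frac{\varphi(z^1)}{n^2}.$$

By continuity, the strict inequality between the two ends persists for $\varphi_\varepsilon=(1-\varepsilon)\varphi+\frac\varepsilon2\|\cdot\|^2$ with small $\varepsilon>0$. The conjugate $\psi_0$ of $\varphi_\varepsilon$ is even, continuously differentiable and 1-strongly convex. The corresponding sequence $x^k=(y^k,-y^k)$ is a trajectory of the method, and $D^2\le B_\psi(0,x^1)=2\varphi_\varepsilon(z^1)$. ∎

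In the range of [1], where $b\le1$, the same energy bound gives at best $\sqrt2D/K$. For this problem and class of methods, that guarantee can be improved by a factor $\sqrt2$ and asymptotically by no more.

## VI. Numerical Example

Take two nodes, $X_0=\mathbb C$, $R=0.4\,\Pi$, $S=2.8\,\Pi$, and $f_i=\frac\beta2|\cdot|^2$ with $\alpha\beta=0.1$. Condition (C2) holds strictly, so by Remark 1 no quadratic mirror map produces a growing mode.

Let $\xi=1.1\,\mathrm i$. The sequence $x^k=(\xi^k,-\xi^k)$ with $\nabla\psi(x^k)=\kappa x^k$ satisfies (5) when
$$\kappa=\frac{0.5-3.3\,\xi}{(\xi-1)^2}\approx1.614+0.381\,\mathrm i .$$
Since $\operatorname{Re}(\kappa-1)>|\operatorname{Im}\kappa|$, the four pairs $(\mathrm i^k,(\kappa-1)\mathrm i^k)$ satisfy Lemma 1. The resulting mirror map is $\frac12|\cdot|^2$ plus a smoothed square of a scaled and rotated $\ell_\infty$ norm. With it, the iterates turn by a right angle and grow by ten percent at every step.

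## VII. Conclusion

Two matrix inequalities separate $\mathcal O(1/K)$ convergence of the RLC method for all mirror maps from exponential divergence for some mirror map. Within the circuit classes considered, inductors must be symmetric, and memory cannot raise their gain above 2.

The mirror maps in our counterexamples depend on the circuit, so a fixed map such as the entropy may allow a larger range. Finding that range remains open. So do the exact form of (8) for fixed $\alpha\beta>0$ and its extension to circuits without a common eigenvector.
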